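# Linear Sketches for Symmetric Tensors of Exponential Order with Applications to the Polynomial Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear sketch for the polynomial kernel is a random matrix that is applied to $x^{\otimes p}$ without forming this tensor. Known constructions pay polynomially or exponentially for the degree $p$. We give one whose cost is polylogarithmic in $p$. It is unbiased, has variance $O(1/D)$ with $D$ rows, and embeds any $k$-dimensional space of real or complex symmetric tensors with the optimal $D=O((k+\log(1/\delta))\epsilon^{-2})$. For $x$ of dimension $d$, the sketch of $x^{\otimes p}$ can be evaluated to accuracy $\eta$ in expected time $d^2D+D^2$, up to factors polylogarithmic in $pdD/(\delta\eta)$. We also show that a fixed accuracy suffices to approximate every unregularized $n\times n$ kernel matrix to relative error, however ill-conditioned it is. The construction exchanges the degree for the dimension: it turns $x^{\otimes p}$ into a tensor with $d-1$ factors, each sparse on a lattice in the complex plane.

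## 1 INTRODUCTION

A Gaussian matrix with $D=O((k+\log(1/\delta))\epsilon^{-2})$ rows preserves all norms in a fixed $k$-dimensional subspace up to $1\pm\epsilon$, with probability $1-\delta$. No oblivious linear map does better when the ambient dimension is large (Nelson and Nguyen, 2014).

We consider this problem for symmetric tensors of order $p$. They form the feature space of the polynomial kernel, whose feature map is $x\mapsto x^{\otimes p}$. A Gaussian matrix on this space is far too large, so one looks for a structured $S$ for which $Sx^{\otimes p}$ is cheap. Linearity on the whole space is valuable. A sum $\sum_jc_jx_j^{\otimes p}$ can then be sketched term by term, and its norm is preserved to relative error with a number of rows that does not depend on the number of terms or on cancellation among them.

Products of real random projections (Kar and Karnick, 2012) have variance of order $3^p/D$. Wacker, Ohana and Filippone (2023) reduced this to $2^p/D$ with Complex-to-Real (CtR) sketches, which use complex projections and return real and imaginary parts. They name as the aim of the field an optimal embedding dimension, free of $p$, at low computational cost. The hierarchical sketch of Ahle et al. (2020), followed by a further projection, attains this dimension, but its cost grows at least quadratically in $p$. So does the cost of repeated squaring (Song et al., 2021).

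In this work, we attain the optimal dimension at a cost polylogarithmic in $p$. We use complex numbers for a different purpose than lowering moments. In the monomial basis, the exponent of each coordinate of $x^{\otimes p}$ is spread over up to about $\sqrt p$ values. As a function on the complex plane, the same object is a Gaussian bump of unit width, and a few lattice samples describe it. The coordinates interact only through the constraint that the exponents sum to $p$. We show that this constraint is cheap to impose after one exponent has been deleted.

Our contributions are the following. 1) In Section 3, we show that the resulting *phase-space sketch* is unbiased, has variance $O(1/D)$, and is a subspace embedding of optimal dimension. 2) In Section 4.1, we evaluate it in time polylogarithmic in the degree and the accuracy. 3) In Section 4.2, we prove that the computed features satisfy $(1-\epsilon)K\preceq\hat K\preceq(1+\epsilon)K$, with no regularization and no dependence on the condition number of $K$. 4) In Section 4.3, we show that linear sketches which first compress $x$ cannot achieve this dependence on $p$.

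The running time is quadratic in $d$, so the gain over the hierarchical sketch is in the regime $p\gg d$.

## 2 PRELIMINARIES

**Notation.** We write $\mathrm i=\sqrt{-1}$ and $\langle x,y\rangle=x^*y$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|X\|_{L^t}=(\mathbb E|X|^t)^{1/t}$. The letter $C$ denotes sufficiently large absolute constants. The notation $\tilde O$ hides a fixed power of $\log(pdD/(\delta\eta))$.

We count arithmetic operations, comparisons and evaluations of elementary functions at unit cost. Rounding to integers is used only for grid locations and loop bounds.

**Polynomial kernel.** Let $\mathcal H_p\subset(\mathbb C^d)^{\otimes p}$ be the space of symmetric tensors, so that $\langle x,y\rangle^p=\langle x^{\otimes p},y^{\otimes p}\rangle$. Inhomogeneous kernels need one more coordinate. Padding with zeros, we assume that $r=d-1$ is a power of two, and we number the coordinates $0,\dots,r$. The space $\mathcal H_p$ has an orthonormal basis $(e_\nu)$, indexed by $\nu\in\mathbb N_0^d$ with $\sum_j\nu_j=p$, in which

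$$x^{\otimes p}=\sum_\nu\sqrt{\frac{p!}{\nu_0!\cdots\nu_r!}}\;x_0^{\nu_0}\cdots x_r^{\nu_r}\,e_\nu. \tag{1}$$

**Coherent states.** For $a\in\mathbb C$, let $\psi(a)\in\ell^2(\mathbb N_0)$ have entries $e^{-|a|^2/2}a^\nu/\sqrt{\nu!}$. Their squared moduli are the Poisson probabilities with mean $|a|^2$. We have

$$\langle\psi(b),\psi(a)\rangle=e^{\bar ba-|a|^2/2-|b|^2/2},\qquad |\langle\psi(b),\psi(a)\rangle|=e^{-|a-b|^2/2}. \tag{2}$$

### 2.1 Sketching Symmetric Tensors

Fix $D\ge2$ and $0<\delta<1/2$. Let $t$ be the least even integer above $C_2\log(dD/\delta)$. Let $m$ be the least power of two above $C_1t^4rD$, and let $m'=\lceil C_1t^4D\rceil$. Here $C_1$ is a large constant and $C_2$ is large in terms of $C_1$. The phase-space sketch is the linear map

$$S=GRA:\mathcal H_p\to\mathbb C^D,\qquad A=(V_1\otimes\cdots\otimes V_r)\,J\,Q^{\otimes p}, \tag{3}$$

with the following independent components.

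- **Rotation.** $Q$ is a unitary matrix whose first row is uniform on the complex sphere. We take a Householder reflection times a phase, so that $Qx$ costs $O(d)$.
- **Deletion.** $J$ maps $e_\nu$ to $e_{\nu_1}\otimes\cdots\otimes e_{\nu_r}$. It is an isometry because the other exponents determine $\nu_0$.
- **Lattice sampling.** Let $h=(\log(8dD))^{-1/2}$ and $\Lambda_j=u_j+h\mathbb Z[\mathrm i]$, with $u_j$ uniform in a square of side $h$. Then
$$V_jf=\tfrac h{\sqrt\pi}\big(\langle\psi(b),f\rangle\big)_{b\in\Lambda_j}.$$
- **Tree.** $R$ is a hierarchical sketch on the complete binary tree with $r$ leaves. The root has $m'$ rows and every other node has $m$. Each node's matrix is divided by the square root of its number of rows. Leaf $j$ has Rademacher entries, with columns indexed by $\Lambda_j$. An internal node is a TensorSRHT (Ahle et al., 2020). Its rows are $(H_\ell\odot\sigma)\otimes(H_{\ell'}\odot\sigma')$, where $\sigma,\sigma'$ are the node's Rademacher vectors and $H_\ell,H_{\ell'}$ are independently sampled rows of the $m\times m$ Hadamard matrix. It is applied to a product of two vectors in time $O(m\log m)$.
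- **Down-projection.** $G$ is a $D\times m'$ matrix with independent $\mathcal{CN}(0,1/D)$ entries.

Each $V_je_\nu$ is a summable sequence, so (3) is well defined. Our algorithm reads only a few columns of each leaf. Appendix A.2 explains how to generate them from a short seed.

## 3 ANALYSIS OF PHASE-SPACE SKETCHES

### 3.1 Concentration Bounds for Complex Sketches

The first lemma shows that the lattice loses almost nothing, although its spacing does not depend on $p$.

**Lemma 3.1 (Lattice Frame).** *We have $\mathbb E[V_j^*V_j]=I$. For all shifts and all $U\subseteq\{1,\dots,r\}$, the map $V_U=\bigotimes_{j\in U}V_j$ satisfies $\|V_U^*V_U-I\|\le1/(100D)$.*

**Proof.** Appendix A.1. ∎

The tree has $r$ leaves instead of $p$. The next lemma is a version of the guarantee of Ahle et al. (2020) in the form that we need.

**Lemma 3.2 (Tree Moment Bound).** *Let $B$ have $k\le D$ fixed columns, each a finite sum of tensor products of summable sequences. Then $\mathbb E[(RB)^*RB]=B^*B$ and*

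$$\big\|\,\|(RB)^*RB-B^*B\|\,\big\|_{L^t}\le\tfrac1{20}\sqrt{k/D}\;\|B\|^2.$$

*The same holds for any binary tree with $r$ leaves.*

**Proof.** Appendix A.2. ∎

**Theorem 3.3 (Norm Preservation).** *For every degree $p$, the sketch (3) has the following properties.*

*(a) For all $T,T'\in\mathcal H_p$,*

$$\mathbb E\langle ST,ST'\rangle=\langle T,T'\rangle,\qquad \mathbb E\big|\langle ST,ST'\rangle-\langle T,T'\rangle\big|^2\le\frac2D\|T\|^2\|T'\|^2.$$

*(b) Let $0<\epsilon<1$ and $D\ge C(k+\log(1/\delta))\epsilon^{-2}$. For any fixed $k$-dimensional subspace of $\mathcal H_p$, with probability at least $1-\delta$, all $T$ in it satisfy*

$$\big|\|ST\|^2-\|T\|^2\big|\le\epsilon\|T\|^2.$$

**Proof.** Appendix A.3. ∎

### 3.2 Real Outputs and Matrix Products

For real tensors we follow Wacker et al. (2023) and set $S_{\rm CtR}T=(\operatorname{Re}ST,\operatorname{Im}ST)\in\mathbb R^{2D}$. The inner product of two such outputs is $\operatorname{Re}\langle ST,ST'\rangle$, so Theorem 3.3 holds for $S_{\rm CtR}$ as well. Summing part (a) over pairs of columns gives the following.

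**Corollary 3.4 (Approximate Matrix Product).** *If the columns of $X$ and $Y$ are real symmetric tensors, then*

$$\mathbb E\|(S_{\rm CtR}X)^\top S_{\rm CtR}Y-X^\top Y\|_F^2\le\frac2D\|X\|_F^2\|Y\|_F^2.$$

For comparison, the Gaussian CtR sketch with $2D$ real rows estimates $\|x^{\otimes p}\|^2$ with variance $(2^p-1)/D$ when $\|x\|=1$.

## 4 FAST EVALUATION

### 4.1 Evaluation in Time Polylogarithmic in the Degree

Let $x\ne0$. Almost surely we can write $Qx=y_0(1,z)$ with $z\in\mathbb C^r$. Then

$$Ax^{\otimes p}=y_0^pF(z),\qquad F(z)=(V_1\otimes\cdots\otimes V_r)J(1,z)^{\otimes p}.$$

All discrete choices of our algorithm depend on an *anchor* $z^\circ$ near $z$. Until Section 4.2 one may take $z^\circ=z$. We identify each node of the tree with its set $U$ of leaves and define

$$\rho=\|(1,z^\circ)\|,\qquad\mu=p/\rho^2,\qquad a=\sqrt\mu\,z,\qquad\mu_U=\mu\sum_{j\in U}|z_j^\circ|^2.$$

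At the root, $\mu_U=p-\mu$. Let $g(\nu)=(e^{-\mu}\mu^\nu/\nu!)^{1/2}$, with $g(\nu)=0$ for negative integers. Let $N$ be the diagonal operator with value $\nu_1+\dots+\nu_r$. Comparing entries with (1) gives

$$J(1,z)^{\otimes p}=\kappa(z)\,g(p-N)\bigotimes_{j=1}^r\psi(a_j),\qquad\kappa(z)=\sqrt{p!}\,\mu^{-p/2}e^{(\mu+\|a\|^2)/2}. \tag{4}$$

Only $g(p-N)$ prevents this tensor from being a product. An exponential $e^{-\mathrm i\theta N}$ would merely rotate each $a_j$, so we expand $g$ into exponentials.

**Lemma 4.1 (Few Frequencies).** *Let $L\ge C$ be an integer and $M$ the least odd integer above $100L\sqrt p$. Put*

$$w=\pi\min\{1,L/\sqrt\mu\},\qquad\Theta=\tfrac{2\pi}M\mathbb Z\cap[-w,w].$$

*There are coefficients $(c_\theta)_{\theta\in\Theta}$, each computable in time $(L\log 2p)^{O(1)}$, such that $\sum_\theta|c_\theta|\le(pL)^{O(1)}$ and*

$$\Big|g(\nu)-\sum_{\theta\in\Theta}c_\theta e^{\mathrm i\theta\nu}\Big|\le(pL)^{O(1)}2^{-L}\quad\text{for all integers $\nu$ with }|\nu-\mu|\le M/2.$$

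**Proof.** Appendix B.1. ∎

There are $O(L^2\rho)$ frequencies, and the random rotation makes $\rho$ of order $\sqrt d$ on average. A small subtree varies slowly with $\theta$, so we evaluate it at fewer points and interpolate.

> **Algorithm 1: Evaluating the phase-space sketch**
>
> **Input:** $x\ne0$ with $Qx=y_0(1,z)$, an anchor $z^\circ$, and an accuracy $0<\eta<1$.
>
> 1. Set $L=\lceil C\log^2(pdD/\eta)\rceil$ and compute $w,\Theta,c_\theta$ from Lemma 4.1.
> 2. For each node $U$, put $\sigma_U=1/(2\sqrt{\mu_U+3})$. Cut $[-w,w]$ into $\lceil2w/\sigma_U\rceil$ equal intervals and place $L$ Chebyshev points in each.
> 3. At each point $\theta$ of leaf $j$, compute the entries of $e^{\mathrm i\theta\mu_{\{j\}}}V_j\psi(e^{-\mathrm i\theta}a_j)$ with $|b-e^{-\mathrm i\theta}\sqrt\mu z_j^\circ|\le2\sqrt L+3$. Set the others to zero and apply the leaf matrix.
> 4. Proceed upwards, writing $v_U$ for the piecewise polynomial interpolant of the vectors computed at $U$. At each point $\theta$ of a node with children $U',U''$, apply its TensorSRHT to $v_{U'}(\theta)\otimes v_{U''}(\theta)$.
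>
> **Return:** $\Phi(x)=y_0^p\,\kappa(z)\,G\sum_{\theta\in\Theta}c_\theta e^{\mathrm i\theta\mu}v_{\rm root}(\theta)$.

We set $\Phi(0)=0$. The algorithm applies $R$ exactly to an approximation of $F(z)$.

**Lemma 4.2 (Local Approximant).** *For each anchor there is an entire map $\tilde F_{z^\circ}$ from $\mathbb C^r$ to tensors with a fixed finite support, not depending on $G$ or $R$, such that*

$$\|\tilde F_{z^\circ}(z)-F(z)\|\le\eta\rho^p\quad\text{whenever }\|z-z^\circ\|\le1/p.$$

*Algorithm 1 returns $y_0^p\,GR\tilde F_{z^\circ}(z)$ in time $\tilde O(m(d+\rho\sqrt d)+D^2)$.*

**Proof.** Appendix B.2. ∎

**Theorem 4.3 (Fast Evaluation).** *For every $x\in\mathbb C^d$, Algorithm 1 with $z^\circ=z$ runs in expected time $\tilde O(d^2D+D^2)$, and*

$$\mathbb E\|\Phi(x)-Sx^{\otimes p}\|^2\le\eta^2\|x\|^{2p}.$$

**Proof.** We have $|y_0|\rho=\|x\|$. The map $GR$ preserves squared norms in expectation and is independent of $\tilde F_z(z)-F(z)$. Lemma 4.2 therefore gives the error bound.

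The variable $\rho^{-2}$ has the ${\rm Beta}(1,d-1)$ distribution, so

$$\Pr\{\rho>v\}\le d/v^2. \tag{5}$$

Hence $\mathbb E\rho\le2\sqrt d$. The time bound follows from $m=\tilde O(dD)$. ∎

With a real rotation and real $x$, the expectation of $\rho$ would be infinite. The term $D^2$ comes only from $G$. Omitting $G$ gives a sketch with $\tilde O(D)$ rows and expected time $\tilde O(d^2D)$.

**Corollary 4.4 (Kernel Quadratic Forms).** *Let $\|x_j\|\le1$, $K_{jl}=\langle x_j,x_l\rangle^p$, $c\in\mathbb C^n$ and $D=\lceil C\epsilon^{-2}\log(1/\delta)\rceil$. With probability at least $1-2\delta$,*

$$\Big|\,\Big\|\sum_jc_j\Phi(x_j)\Big\|-\sqrt{c^*Kc}\,\Big|\le\epsilon\sqrt{c^*Kc}+\eta\|c\|_1/\sqrt\delta.$$

**Proof.** Apply Theorem 3.3(b) to $T=\sum_jc_jx_j^{\otimes p}$. By Theorem 4.3 and Minkowski's inequality, $\|\sum_jc_j\Phi(x_j)-ST\|$ has $L^2$-norm at most $\eta\|c\|_1$. Now use Markov's inequality. ∎

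The maximum mean discrepancy of two samples can thus be estimated in one pass, with relative error $\epsilon$ and an additive error that costs only logarithmic factors. The rank and statistical dimension of $K$ play no role.

### 4.2 Kernel Matrices without Regularization

If $K$ is nearly singular, an evaluation error could dominate its smallest eigenvalues. We avoid this by giving nearby points the same anchor. Their errors are then values of a single holomorphic function, and they cancel whenever the tensors themselves cancel.

**Theorem 4.5 (Unregularized Spectral Approximation).** *For all $n,p,d$ and $0<\epsilon,\delta<1/2$, there is a data-independent random map $\Phi:\mathbb C^d\to\mathbb C^D$, with $D=O((n+\log(1/\delta))\epsilon^{-2})$, that has the following property. For any $x_1,\dots,x_n$, the matrices $K_{jl}=\langle x_j,x_l\rangle^p$ and $\hat K_{jl}=\langle\Phi(x_j),\Phi(x_l)\rangle$ satisfy*

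$$(1-\epsilon)K\preceq\hat K\preceq(1+\epsilon)K$$

*with probability at least $1-\delta$. Each $\Phi(x)$ is computed exactly in expected time $d^2\cdot{\rm poly}(n,1/\epsilon,\log(pd/\delta))$.*

**Proof.** Appendix C.1. ∎

For real data, the CtR output has Gram matrix $\operatorname{Re}\hat K$ and satisfies the same bounds.

### 4.3 The Cost of Compressing the Input First

Repeated squaring starts by reducing the dimension of $x$. The next result shows that this step forces a quadratic dependence on $p$.

**Proposition 4.6 (Compression Lower Bound).** *Let $q<d$ and $\Phi(x)=P(Wx)$, where $W\in\mathbb R^{q\times d}$ and a homogeneous polynomial map $P$ of degree $p$ have any joint distribution. Then some unit vector $x\in\mathbb R^d$ satisfies*

$$\Pr\big\{\tfrac12\le\|\Phi(x)\|^2\le\tfrac32\big\}\le2q/d+\sqrt q/p.$$

**Proof.** Appendix C.2. ∎

A linear sketch with constant success probability must therefore use $\Omega(\min\{d,p^2\})$ linear measurements of $x$.

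## 5 RELATED WORK

**Product sketches** go back to Kar and Karnick (2012) and to TensorSketch (Pham and Pagh, 2013). Complex weights were analyzed by Wacker et al. (2023) and carried over to TensorSketch by Sharma et al. (2026). Beretta and Musco (2026) obtain a nearly optimal dependence on $k$ for Khatri–Rao sketches of fixed order. Gunn (2026) measures symmetric tensors against powers of a random complex vector, with a variance bound of $4^p$. Our final projection $G$ plays the same role as in **CRAFT maps** (Hamid et al., 2014).

The **hierarchical sketch** of Ahle et al. (2020) is the closest earlier result. It preserves a fixed norm with $\tilde O(p/\epsilon^2)$ rows in time $\tilde O(p^2/\epsilon^2+p^{3/2}d/\epsilon)$, and it also applies to non-symmetric tensors. Tensor-train sketches (Cazeaux et al., 2026; Camaño et al., 2026) likewise cost polynomial time in the order. Song et al. (2021) embed the span of $n$ tensor powers in total time $\tilde O(p^2n^2/\epsilon^2+nd)$. Theorem 4.5 improves their dependence on $p$ exponentially, at the price of larger powers of $n$ and $d$. The sampling method of Woodruff and Zandieh (2022) is data-dependent and has an additive term polynomial in $p$.

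**Spherical Random Features** (Pennington et al., 2015) handle high degrees on the real unit sphere. They are biased and are not linear in $x^{\otimes p}$.

Several ingredients are borrowed. Phillips and Tai (2020) apply a tensor sketch across the coordinates of the Gaussian kernel, at a cost that depends on the radius of the data. The map $J$ is the Holstein–Primakoff representation, $V_j$ samples the Bargmann transform, and identity (6) below is Janssen's (1995) representation of a Gabor frame operator. Equation (4) is Poissonization, and interpolating along a tree is familiar from fast multipole methods. Lemma 3.2 combines an argument of Rudelson (1999) with the martingale method of Huang et al. (2022).

## 6 CONCLUSION

Symmetric tensors admit an unbiased linear sketch of optimal dimension that can be evaluated on $x^{\otimes p}$ in time polylogarithmic in $p$. The result is asymptotic. We have not optimized the logarithmic factors and make no claim about practical speed at small degrees.

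Two questions remain. One is whether the factor $d^2$ can be reduced. The other is whether such a sketch can be evaluated with zero error by an arithmetic circuit of size polylogarithmic in $p$.

## STRUCTURE OF THE APPENDIX

- Appendix A proves the statistical guarantees of Section 3.
- Appendix B analyzes Algorithm 1.
- Appendix C proves the results of Sections 4.2 and 4.3.

## A CONCENTRATION RESULTS

### A.1 Proof of Lemma 3.1

Coherent states span a dense subspace of $\ell^2(\mathbb N_0)$. By (2), the rule

$$W(\gamma)\psi(a)=e^{(\gamma\bar a-\bar\gamma a)/2}\,\psi(a+\gamma)$$

preserves their inner products, so it defines a unitary operator. Fix $a,a'$ and put $f(b)=\langle\psi(a'),\psi(b)\rangle\langle\psi(b),\psi(a)\rangle$. The Gaussian integral $\pi^{-1}\int_{\mathbb C}e^{-|b|^2+\alpha b+\beta\bar b}\,d^2b=e^{\alpha\beta}$ gives

$$\frac1\pi\int_{\mathbb C}f(b)\,e^{\gamma\bar b-\bar\gamma b}\,d^2b=e^{-|\gamma|^2/2}\langle\psi(a'),W(\gamma)\psi(a)\rangle.$$

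The character $e^{\gamma\bar b-\bar\gamma b}$ is trivial on $h\mathbb Z[\mathrm i]$ exactly when $\gamma\in(\pi/h)\mathbb Z[\mathrm i]$. Poisson summation therefore yields

$$V_j^*V_j=\sum_{\gamma\in(\pi/h)\mathbb Z[\mathrm i]}e^{\bar\gamma u_j-\gamma\bar u_j}\,e^{-|\gamma|^2/2}\,W(\gamma). \tag{6}$$

This holds first as an identity of forms on the span of coherent states. The right side is bounded, so it extends to $\ell^2(\mathbb N_0)$.

Averaging over $u_j$ leaves only $W(0)=I$. Put $q=e^{-\pi^2/(2h^2)}\le(8dD)^{-4}$. The other terms have total norm at most $(1+2\sum_{l\ge1}q^{l^2})^2-1\le5q$. Hence $\|V_U^*V_U-I\|\le(1+5q)^r-1\le1/(100D)$. ∎

### A.2 Proof of Lemma 3.2

For a random Hermitian matrix, write $\|X\|_{(t)}=(\mathbb E\operatorname{tr}|X|^t)^{1/t}$. We use three published inequalities.

1. A Hilbert-valued polynomial $Z$ of degree at most two in independent signs satisfies $\big\|\|Z\|^2\big\|_{L^t}\le4t^2\,\mathbb E\|Z\|^2$ (Bonami, 1970, and Minkowski's inequality).
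2. For fixed Hermitian $X_\ell$, independent signs $s_\ell$ and even $t$, we have $\|\sum_\ell s_\ell X_\ell\|_{(t)}\le\sqrt t\,\|(\sum_\ell X_\ell^2)^{1/2}\|_{(t)}$ (Buchholz, 2005).
3. If $\mathbb E[X'\mid X]=0$, then $\|X+X'\|_{(t)}^2\le\|X\|_{(t)}^2+(t-1)\|X'\|_{(t)}^2$ (Ricard and Xu, 2016).

Our choice of $C_2$ ensures $(Dm)^{1/t}\le e$.

**One node.** Suppose that a node with $m_j\le m$ rows acts on its tensor factors of a fixed $k$-column matrix $B'$. Put $Y=B'^*B'$. Let $\omega_\ell$ be the unnormalized rows of the node, and set

$$Z_\ell=(\omega_\ell^\top\otimes I)B',\qquad X_\ell=Z_\ell^*Z_\ell,\qquad\hat Y=\frac1{m_j}\sum_\ell X_\ell.$$

The $X_\ell$ are independent with mean $Y$. At an internal node this holds conditionally on $\sigma,\sigma'$.

Each $\omega_\ell$ is distributed as a Rademacher vector or as a tensor product of two independent ones. By inequality 1, the variable $\xi=\max_\ell\operatorname{tr}X_\ell$ satisfies $\mathbb E\xi^t\le m_j(4t^2k\|Y\|_{(t)})^t$. Moreover, $\sum_\ell X_\ell^2\preceq\xi m_j\hat Y$. Symmetrization, inequality 2 and Cauchy–Schwarz give

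$$\|\hat Y-Y\|_{(t)}\le2\sqrt{t/m_j}\,\big(\mathbb E\xi^t\cdot k\,\mathbb E\operatorname{tr}\hat Y^t\big)^{1/(2t)}\le\gamma_j\sqrt{\|Y\|_{(t)}\|\hat Y\|_{(t)}},$$

where $\gamma_j^2=16et^3k/m_j\le1$. Inserting $\|\hat Y\|_{(t)}\le\|Y\|_{(t)}+\|\hat Y-Y\|_{(t)}$ and solving, we obtain $\|\hat Y-Y\|_{(t)}\le2\gamma_j\|Y\|_{(t)}$.

**The whole tree.** Apply the nodes one at a time, children first. The successive Gram matrices $Y_0=B^*B,Y_1,\dots$ form a martingale. Put $\Delta_j=\|Y_j-Y_0\|_{(t)}$. Inequality 3 and the one-node bound, applied conditionally, give

$$\Delta_j^2\le\Delta_{j-1}^2+4t\gamma_j^2\big(\|Y_0\|_{(t)}+\Delta_{j-1}\big)^2.$$

We have

$$\beta^2:=\sum_j4t\gamma_j^2\le64et^4k\Big(\frac{2r}m+\frac1{m'}\Big)\le\frac{192e}{C_1}\cdot\frac kD.$$

For large $C_1$ we have $\beta\le1/2$, and induction gives $\Delta_j\le2\beta\|Y_0\|_{(t)}\le2e\beta\|B\|^2$. This proves the lemma. ∎

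**Storage.** The quantity $\mathbb E\operatorname{tr}(Y_j-Y_0)^t$ involves products of at most $2t$ signs from each leaf. It therefore suffices that the signs of a leaf be $2t$-wise independent. Split its lattice into dyadic shells and use an independent polynomial hash function on each shell. Algorithm 1 reads only points with $|b|=O(\sqrt p+\sqrt L)$. Each leaf thus needs a seed of length $\tilde O(1)$, and each sign costs time $\tilde O(1)$.

### A.3 Proof of Theorem 3.3

Averaging over $G$, then $R$, then the shifts gives $\mathbb E[S^*S]=I$.

Let the columns of $B_0$ be an orthonormal basis of a subspace of dimension $k\le D$, and put $Z=\|(RAB_0)^*RAB_0-I\|$. Apply Lemma 3.2 conditionally on $A$ and use Lemma 3.1. This gives

$$\|Z\|_{L^t}\le\tfrac{1.01}{20}\sqrt{k/D}+\tfrac1{100D}\le\tfrac1{16}\sqrt{k/D}.$$

(a) Let $T,T'$ be unit tensors and take their span, so that $k\le2$. Given $v=RAT$ and $v'=RAT'$, the variable $\langle Gv,Gv'\rangle$ has mean $\langle v,v'\rangle$ and variance $\|v\|^2\|v'\|^2/D$. The mean squared error is thus at most $\mathbb E(1+Z)^2/D+\mathbb EZ^2\le2/D$.

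(b) By Markov's inequality, $Z\le\epsilon/4$ except with probability $e^{-t}\le\delta/2$. By the standard Gaussian embedding bound, $G$ preserves squared norms on the range of $RAB_0$ up to $1\pm\epsilon/4$, except with probability $\delta/2$. ∎

## B ANALYSIS OF ALGORITHM 1

We call a quantity *negligible* if it is at most $(pL)^{O(1)}2^{-L}$. We use the Poisson tail bound

$$\Pr\{|X-\lambda|\ge s\}\le2\exp\Big(-\frac{s^2}{2(\lambda+s)}\Big),\qquad X\sim{\rm Poisson}(\lambda). \tag{7}$$

### B.1 Proof of Lemma 4.1

Since $g^2$ is a Poisson distribution, (7) implies

$$\sum_{|\nu-\mu|\ge16L\sqrt{\mu+1}}g(\nu)\ \text{ is negligible},\qquad\sum_{|\nu-\mu|\ge\mu/4}g(\nu)\le Ce^{-\mu/80}. \tag{8}$$

**Decay of the Fourier transform.** Put $\hat g(\theta)=\sum_\nu g(\nu)e^{-\mathrm i\theta\nu}$. Suppose that $w<\pi$, that is, $\sqrt\mu>L$. We show that $\hat g(\theta)$ is negligible for $w\le|\theta|\le\pi$.

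Extend $g$ to the right half-plane by $g(\zeta)=\exp\big(\tfrac12(\zeta\log\mu-\mu-\log\Gamma(\zeta+1))\big)$. For $u>0$ we have $\Gamma(u+1)\ge\int_\mu^\infty s^ue^{-s}ds\ge\mu^ue^{-\mu}$, so $g(u)\le1$. The product formula for $\Gamma$ gives

$$|g(u+\mathrm iv)|=g(u)\prod_{j\ge1}\Big(1+\frac{v^2}{(u+j)^2}\Big)^{1/4}\le e^{v^2/(4u)}.$$

Hence $|g|\le e$ on each disc of radius $\sqrt\mu$ centered at a real $u\ge\mu/2$. Cauchy's estimate gives $|g^{(L)}(u)|\le eL!\,\mu^{-L/2}$ for such $u$.

The same bound holds for the $L$-th forward difference of $g$ at integers in $[\mu/2,2\mu]$. At the remaining integers we use (8) and $L\le\mu/4$. Summation by parts then gives

$$|1-e^{\mathrm i\theta}|^L\,|\hat g(\theta)|\le2e\mu\,L!\,\mu^{-L/2}+C2^Le^{-\mu/80}.$$

For $w\le|\theta|\le\pi$ we have $|1-e^{\mathrm i\theta}|\ge2L/\sqrt\mu$. Using $(\sqrt\mu/L)^L\le e^{\sqrt\mu}$, we get

$$|\hat g(\theta)|\le2e\mu2^{-L}+Ce^{\sqrt\mu-\mu/80},$$

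which is negligible because $\sqrt\mu>L\ge C$.

**The coefficients.** Let $s=\lfloor\pi/w\rfloor$. Then

$$s\sum_{j\in\mathbb Z}g(js)e^{-\mathrm i\theta js}=\sum_{l=0}^{s-1}\hat g(\theta+2\pi l/s).$$

If $|\theta|\le w$ and $l\ne0$, the argument on the right has distance at least $2\pi/s-w\ge w$ from $2\pi\mathbb Z$, so that term is negligible. Define

$$c_\theta=\frac sM\sum_{j:\,|js-\mu|<16L\sqrt{\mu+1}}g(js)e^{-\mathrm i\theta js}.$$

By (8), $Mc_\theta-\hat g(\theta)$ is negligible. The sum has $O(L^2)$ terms, which gives the cost and the bound on $\sum_\theta|c_\theta|$. The log-factorials here and in $\kappa$ are needed only to accuracy $2^{-L}$, which Stirling's series provides in time $(L\log2p)^{O(1)}$.

Finally, discrete Fourier inversion gives

$$\sum_{j\in\mathbb Z}g(\nu+jM)=\frac1M\sum_{\theta\in\frac{2\pi}M\mathbb Z\cap[-\pi,\pi]}\hat g(\theta)e^{\mathrm i\theta\nu}.$$

The right side differs negligibly from $\sum_{\theta\in\Theta}c_\theta e^{\mathrm i\theta\nu}$. When $|\nu-\mu|\le M/2$, the left side differs negligibly from $g(\nu)$, by (8). ∎

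### B.2 Proof of Lemma 4.2

Let $\|z-z^\circ\|\le1/p$. Then $\|a-\sqrt\mu z^\circ\|\le p^{-1/2}$ and $\|\sqrt\mu z^\circ\|\le\sqrt p$. Together with Stirling's bound, this gives

$$\Big|\sum_{j\in U}|a_j|^2-\mu_U\Big|\le3\ \text{ for all }U,\qquad\kappa(z)\le e^2p^{1/4}\rho^p. \tag{9}$$

For real $\theta$, define

$$\Psi_U(\theta)=e^{\mathrm i\theta\mu_U}\bigotimes_{j\in U}V_j\psi(e^{-\mathrm i\theta}a_j)=V_U\,e^{-\mathrm i\theta(N_U-\mu_U)}\bigotimes_{j\in U}\psi(a_j),$$

where $N_U$ has value $\sum_{j\in U}\nu_j$. At an internal node, $\Psi_U=\Psi_{U'}\otimes\Psi_{U''}$.

**Replacing $g$.** Let $\tilde g$ be the exponential sum of Lemma 4.1. The squared norm of $(g-\tilde g)(p-N)\bigotimes_j\psi(a_j)$ equals $\mathbb E|(g-\tilde g)(p-X)|^2$, where $X\sim{\rm Poisson}(\|a\|^2)$.

By (7) and (9), the event $|p-X-\mu|>M/2$ has probability at most $2e^{-4L}$. On this event $|g-\tilde g|\le(pL)^{O(1)}$, and off it $|g-\tilde g|$ is negligible. By (4) and Lemma 3.1,

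$$\Big\|\frac{F(z)}{\kappa(z)}-\sum_{\theta\in\Theta}c_\theta e^{\mathrm i\theta\mu}\Psi_{\rm root}(\theta)\Big\|\ \text{ is negligible.} \tag{10}$$

**Interpolating one node.** The second expression for $\Psi_U$ is entire in $\theta$. Put $v=2\operatorname{Im}\theta$ and $\lambda=\sum_{j\in U}|a_j|^2$. The Poisson moment generating function gives

$$\|\Psi_U(\theta)\|^2\le\|V_U\|^2\exp\big(\lambda(e^v-1-v)+v(\lambda-\mu_U)\big).$$

By (9), we have $\|\Psi_U\|\le2$ on the real line and $\|\Psi_U\|\le10$ on the strip $|\operatorname{Im}\theta|\le\sigma_U$. Thus $\|\Psi_U^{(L)}\|/L!\le10\sigma_U^{-L}$ on the real line.

On an interval of length at most $\sigma_U$, the monic polynomial vanishing at the Chebyshev points is bounded by $2(\sigma_U/4)^L$. Interpolating exact values of $\Psi_U$ therefore has error at most $20\cdot4^{-L}$. Errors in the values are amplified by at most the Lebesgue constant, which is at most $L$.

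**Propagating the error.** Let $\tilde\Psi_U$ be the interpolant produced by steps 3 and 4 when every node matrix is replaced by the identity. Let $E_U=\sup_{|\theta|\le w}\|\tilde\Psi_U(\theta)-\Psi_U(\theta)\|$.

By (2) and $h\le1$, the entries discarded at a leaf have squared norm at most

$$\frac1\pi\int_{|b|>2\sqrt L+1}e^{-(|b|-1)^2}d^2b\le2e^{-4L}.$$

So $E_U\le21L\cdot4^{-L}$ at the leaves. If both children of $U$ have error at most $E\le1$, their tensor product has error at most $5E$, and $E_U\le20\cdot4^{-L}+5LE$. Induction on the height gives

$$E_{\rm root}\le21L\,(6L)^{\log_2r}\,4^{-L}\le2^{-L},$$

because $L\ge C\log^2d$. Now define

$$\tilde F_{z^\circ}(z)=\kappa(z)\sum_{\theta\in\Theta}c_\theta e^{\mathrm i\theta\mu}\tilde\Psi_{\rm root}(\theta).$$

By (9), (10) and the choice of $L$, its distance from $F(z)$ is at most $(pL)^{O(1)}2^{-L}\rho^p\le\eta\rho^p$.

**Holomorphy.** The supports, interpolation weights and coefficients depend only on the anchor and the lattices. Every term of $\tilde\Psi_{\rm root}$ contains exactly one factor from each leaf. By (2), each entry is $e^{-\|a\|^2/2}$ times a finite linear combination of exponentials of linear forms in $a$. The prefactor cancels against $\kappa(z)$, so $\tilde F_{z^\circ}$ is entire.

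**Output and running time.** Interpolation commutes with linear maps. By induction, $v_U$ is the image of $\tilde\Psi_U$ under the sketch of the subtree at $U$. This identifies the output.

Node $U$ has $O(L+Lw\sqrt{\mu_U})$ interpolation points. On a level with $2^l$ nodes, Cauchy–Schwarz gives $\sum_U\sqrt{\mu_U}\le\sqrt{2^lp}$. Since $w\sqrt p\le\pi L\rho$, the total number of points is $O(L^2(d+\rho\sqrt d))$.

A leaf vector has $O(L/h^2)$ nonzero entries. At an internal point we perform two interpolations and one TensorSRHT. Each point therefore costs $\tilde O(m)$. The final sum has $O(L^2\rho)$ terms, and applying $G$ costs $O(m'D)=\tilde O(D^2)$. ∎

## C UNREGULARIZED APPROXIMATION AND THE LOWER BOUND

### C.1 Proof of Theorem 4.5

If $p<n$, apply a tree with $p$ leaves directly to $x^{\otimes p}$, followed by $G$. Lemma 3.2, with parameters chosen for $p$ leaves, gives the claim. Assume from now on that $p\ge n$.

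Partition $\mathbb C^r=\mathbb R^{2r}$ by a uniformly shifted grid of cubes of side $\omega=1/(2rp)$. Run Algorithm 1 with failure parameter $\delta/4$, taking as anchor the center of the cube that contains $z$. Every point of a cube is within $1/(2p)$ of its center. Put $\Xi=pdn/\delta$ and $\eta=\epsilon\,\Xi^{-Cn}$. The running time follows from Lemma 4.2 and (5), since $\rho\le\|(1,z)\|+1$.

Zero inputs may be discarded. Write $Qx_j=y_{j,0}(1,z_j)$ and put $\tau=\delta\omega/(16nr)$. By (5) and a union bound, the following hold for all $j$ with probability at least $1-\delta/2$:

- $\|(1,z_j)\|^2\le4dn/\delta$;
- $z_j$ has distance at least $\tau$ from the boundary of its cube.

On this event, we show that the errors at all $n$ points are produced by one linear map of small norm.

**Isolating a cube.** Let $\mathcal Q$ be a cube with center $z^\circ$ that contains $n_{\mathcal Q}\ge1$ of the points. Let $\rho=\|(1,z^\circ)\|\le\Xi^{O(1)}$.

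If $z_j\notin\mathcal Q$, some real coordinate separates $z_j$ from $\mathcal Q$ by at least $\tau$. Hence there is a complex coordinate $l(j)$ with $|(z-z_j)_{l(j)}|\ge\tau$ for all $z\in\mathcal Q$. Define

$$\ell_{\mathcal Q}(z)=\prod_{j:\,z_j\notin\mathcal Q}(z-z_j)_{l(j)},\qquad f_{\mathcal Q}(z)=(1+\langle z^\circ,z\rangle)^{p-n}.$$

On $\mathcal Q$ we have $|\ell_{\mathcal Q}|\ge\tau^n$ and $|f_{\mathcal Q}|\ge\big(\rho^2(1-\frac1{2p})\big)^{p-n}\ge\frac12\rho^{2(p-n)}$. By Lemma 4.2, the function

$$\varphi=\frac{\tilde F_{z^\circ}-F}{\ell_{\mathcal Q}f_{\mathcal Q}}$$

is holomorphic near $\mathcal Q$ and has norm at most $2\eta\tau^{-n}\rho^{2n-p}$ on it.

**Interpolating inside the cube.** Let $\zeta_0,\dots,\zeta_{n_{\mathcal Q}-1}$ be the points in $\mathcal Q$, with repetitions allowed. Their Kergin interpolant is

$$P_{\mathcal Q}(z)=\sum_{q=0}^{n_{\mathcal Q}-1}\int_{\Sigma_q}\varphi^{(q)}\Big(\sum_{l=0}^q\lambda_l\zeta_l\Big)[z-\zeta_0,\dots,z-\zeta_{q-1}]\,d\lambda.$$

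Here $\varphi^{(q)}$ is the $q$-th total derivative, and $\Sigma_q$ is the standard simplex, of mass $1/q!$. For a smooth function on a convex set, this polynomial agrees with the function at every $\zeta_l$ (Kergin, 1980; Micchelli, 1980). Since $\varphi$ is holomorphic, $P_{\mathcal Q}$ is a complex polynomial.

The convex hull of the $\zeta_l$ has distance at least $\tau$ from the boundary of $\mathcal Q$. On this hull, Cauchy's estimate bounds each partial derivative of order $q$ by $(q/\tau)^q\sup_{\mathcal Q}\|\varphi\|$. No lower bound on the distances between the $\zeta_l$ is used.

Each total derivative expands into $r^q$ partial derivatives, and all points have norm at most $\Xi^{O(1)}$. Thus $\ell_{\mathcal Q}P_{\mathcal Q}$ has degree less than $n$, and the norms of its coefficients sum to at most

$$\eta\,\Xi^{O(n)}\rho^{2n-p}. \tag{11}$$

**Passing to a linear map.** Put $P=\sum_{\mathcal Q}f_{\mathcal Q}\ell_{\mathcal Q}P_{\mathcal Q}$. At $z_j$, every summand vanishes except that of its own cube. Writing $z_j^\circ$ for its anchor, we get

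$$P(z_j)=\tilde F_{z_j^\circ}(z_j)-F(z_j).$$

For a monomial $z^\alpha$ of degree at most $n$, the value $f_{\mathcal Q}(z)z^\alpha$ is the inner product of a fixed tensor with $(1,z)^{\otimes p}$. This tensor is the product of $p-n$ copies of $(1,z^\circ)$ and $n$ standard basis vectors, so its norm is $\rho^{p-n}$. By (11), there is a linear map $\hat P$ on $\mathcal H_p$ with

$$\hat P(1,z)^{\otimes p}=P(z),\qquad\|\hat P\|\le\sum_{\mathcal Q}\eta\,\Xi^{O(n)}\rho^n\le\epsilon/100.$$

**Conclusion.** Put $v_j=y_{j,0}^p\tilde F_{z_j^\circ}(z_j)$. We have shown the exact identity

$$v_j=(A+\hat PQ^{\otimes p})\,x_j^{\otimes p}\qquad(j=1,\dots,n).$$

By Lemma 3.1, the operator in parentheses preserves all squared norms up to $1\pm\epsilon/10$. The Gram matrix of the $v_j$ therefore lies between $(1-\epsilon/10)K$ and $(1+\epsilon/10)K$.

The $v_j$ have finite support and are independent of $G$ and $R$. As in Appendix A.3, $GR$ preserves squared norms on their span up to $1\pm\epsilon/2$, except with probability $\delta/2$. Since $\Phi(x_j)=GRv_j$, the theorem follows. ∎

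### C.2 Proof of Proposition 4.6

By averaging, it suffices to fix $W$ and $P$ and take $x$ uniform on the sphere. After enlarging the row space and changing $P$, we may assume that $W$ has orthonormal rows.

Write $Wx=\sqrt\beta\,u$ with $\|u\|=1$. Then $\beta$ is independent of $u$ and is distributed as $X/(X+Y)$, where $X$ and $Y$ are independent Gamma variables of shapes $q/2$ and $(d-q)/2$. Markov's inequality gives $\Pr\{\beta>1/2\}\le2q/d$.

Given $u$, the condition $\beta^p\|P(u)\|^2\in[1/2,3/2]$ confines $\log\beta$ to an interval of length $(\log3)/p$. If also $\beta\le1/2$, it confines $\log\frac\beta{1-\beta}=\log X-\log Y$ to an interval of length at most $(2\log3)/p$.

By Stirling's bound, the density of $\log X$ is at most $(q/2)^{q/2}e^{-q/2}/\Gamma(q/2)\le\sqrt{q/(4\pi)}$. The same bound holds for the density of $\log X-\log Y$. The success probability is therefore at most

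$$\frac{2q}d+\frac{2\log3}p\sqrt{\frac q{4\pi}}\le\frac{2q}d+\frac{\sqrt q}p.\qquad∎$$
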